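# TỤY'S MINIMAX THEOREM BY BISECTION

Claude

*Autonomous unpublished manuscript*

**0.** Let $C$ and $D$ be non-empty topological spaces and let $F\colon C\times D\to[-\infty,+\infty)$. Our subject is the equality

$$\inf_{x\in C}\sup_{y\in D}F(x,y)=\sup_{y\in D}\inf_{x\in C}F(x,y).\tag{0.1}$$

Extending work of Wu [15] and Sion [11], Hoàng Tụy [14] proved it for compact $D$, assuming semi-continuity and a connectedness condition on the level sets of $F$. His result has two forms, Theorems 1 and 2 below.

We give one short proof of both. If (0.1) fails, finitely many points of $C$ already witness the failure. We bisect a path between two of them, and find that a single point can replace the two. The proofs of Tụy and, in the convex case, of Komiya [7] partition the path into two sets and analyse their topology; they then repeat the argument on subspaces of $D$. Neither step is needed here, and we use only the most basic facts on compactness, connectedness and semi-continuity.

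The whole proof is in Section 1. Section 2 compares it with earlier ones. For completeness, Section 3 deduces Tụy's variant for locally compact $C$, and the Addendum treats the weaker hypothesis announced at the end of [14].

**1.** Write $\alpha$ for the left side of (0.1) and $\beta$ for the right side, so that $\beta\le\alpha$. We take $\alpha$ to be finite throughout. If $\alpha=-\infty$ there is nothing to prove, and $\alpha=+\infty$ is impossible when $D$ is compact and $F$ is upper semi-continuous in $y$. For real $t$ put

$$D_t(x)=\{y\in D\colon F(x,y)\ge t\}.$$

Following [14], call $F$ *$t$-connected* if

(i) every intersection $D_t(x_1)\cap\dots\cap D_t(x_k)$, $k\ge1$, is connected or empty;

(ii) any two points of $C$ are the ends of a continuous path $u\colon[0,1]\to C$ with

$$D_t(u(\lambda))\subset D_t(u(\mu))\cup D_t(u(\mu'))\quad\text{whenever }\mu\le\lambda\le\mu'.\tag{1.1}$$

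THEOREM 1 (Tụy). *We have $\alpha=\beta$ provided that*

(1) *$D$ is compact;*

(2) *$F$ is $\alpha$-connected;*

(3) *$F$ is upper semi-continuous in each variable separately.*

THEOREM 2 (Tụy). *We have $\alpha=\beta$ provided that*

(1) *$D$ is compact;*

(2) *there are levels $t<\alpha$, arbitrarily close to $\alpha$, for which $F$ is $t$-connected;*

(3) *$F$ is lower semi-continuous in $x$ and upper semi-continuous in $y$.*

Theorem 1 is stated in [14] for separately continuous $F$; the stronger form above comes from the addendum to that paper. Condition (2) of Theorem 2 is Tụy's $\alpha$-strong connectedness.

The bisection is carried out in the following

LEMMA 1.1. *Let $K(\lambda)$, $0\le\lambda\le1$, be sets such that $K(0)\cap K(1)=\emptyset$ and, for $\mu\le\lambda\le\mu'$,*

$$K(\mu)\cap K(\mu')=\emptyset\ \Longrightarrow\ K(\lambda)\subset K(\mu)\ \text{ or }\ K(\lambda)\subset K(\mu').\tag{1.2}$$

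*Then there are sequences $p_j$, $q_j$ in $[0,1]$ with a common limit such that*

$$K(0)\supset K(p_1)\supset K(p_2)\supset\cdots,\qquad K(1)\supset K(q_1)\supset K(q_2)\supset\cdots.$$

Proof. Start from $[p_0,q_0]=[0,1]$. The sets at the two ends of $[p_j,q_j]$ being disjoint, one of them contains the set at the midpoint. Move that end to the midpoint to obtain $[p_{j+1},q_{j+1}]$. The sets at the ends remain disjoint, and the length is halved. ∎

Proof of Theorems 1 and 2. Put

$$v(x_1,\dots,x_n)=\max_{y\in D}\ \min_{1\le i\le n}F(x_i,y).$$

The maximum is attained by (1) and (3), so $v(x_1,\dots,x_n)<t$ if and only if $\bigcap_iD_t(x_i)=\emptyset$.

Suppose that $\beta<\alpha$. Then the closed sets $D_\alpha(x)$, $x\in C$, have no common point, and compactness yields points with

$$v(x_1,\dots,x_n)<\alpha.$$

Choose them with $n$ as small as possible. By the definition of $\alpha$ we have $n\ge2$. By (2), $F$ is $t$-connected for some $t>v(x_1,\dots,x_n)$, where $t=\alpha$ in Theorem 1 and $t<\alpha$ in Theorem 2. Join $x_1$ to $x_2$ by a path $u$ satisfying (1.1), and put

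$$K(\lambda)=D_t(u(\lambda))\cap D_t(x_3)\cap\dots\cap D_t(x_n)$$

(for $n=2$ only the first set is present). These sets are closed, and $K(0)\cap K(1)=\emptyset$. They satisfy (1.2) by (i) and (1.1), because a connected set covered by two disjoint closed sets lies in one of them. Take $p_j,q_j\to r$ as in Lemma 1.1, and let $c=u(r)$.

*In Theorem 2,* the function $v$ is lower semi-continuous on $C^n$, being a supremum of finite minima of lower semi-continuous functions. Since $K(p_j)\cap K(q_j)=\emptyset$, we have $v(u(p_j),u(q_j),x_3,\dots,x_n)<t$. In the limit,

$$v(c,x_3,\dots,x_n)=v(c,c,x_3,\dots,x_n)\le t<\alpha,$$

which contradicts the minimality of $n$.

*In Theorem 1,* the minimality of $n$ shows that no $K(\lambda)$ is empty. By compactness there are points $y\in\bigcap_jK(p_j)$ and $z\in\bigcap_jK(q_j)$. Upper semi-continuity in $x$ gives $F(c,y)\ge t$ and $F(c,z)\ge t$, so $y,z\in K(r)$. Thus $K(r)$ meets both $K(0)$ and $K(1)$, which contradicts (1.2). ∎

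**2.** The best known special case is the following.

COROLLARY 2.1 (Sion [11]). *Let $C$ and $D$ be convex sets in topological vector spaces, with $D$ compact. If $F$ is quasiconvex and lower semi-continuous in $x$, and quasiconcave and upper semi-continuous in $y$, then $\alpha=\beta$.*

Indeed, at every level the sets in (i) are convex and line segments satisfy (1.1), so Theorem 2 applies.

The standard elementary proof of this corollary is Komiya's [7]; Kohsaka [6] has recently written it out for Hadamard spaces. Like Tụy's proofs, it first treats two points $a,b\in C$. Each point of a path from $a$ to $b$ is classified according to whether its level set lies in that of $a$ or in that of $b$. The main work is to show that such a partition cannot exist.

- For Theorem 1, Tụy proves that both classes are open. He chooses neighbourhoods in $x$, then neighbourhoods in $y$, combines them by (1.1), and extracts a finite subcover. Above, this is replaced by taking a point from each of two decreasing sequences of sets.
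- For Theorem 2, Tụy shows that the classes are intervals and estimates $F$ at their common end, on two parts of $D$ separately. Komiya carries two families of level sets along the path and passes between them to show that both classes are closed. Above, this is replaced by passing to the limit in the inequality $v<t$.

Both authors then go from two points to $n$ points by restricting $F$ to a level set and applying their results to the restricted function. In the lower semi-continuous case this step needs care, since (i) says nothing about intersections of sets of different levels. Our proof never changes $D$, and it uses (i) and (ii) at one level and for one path.

Most of the ingredients are old. The use of connectedness is due to Wu [15], and the alternative (1.2) is Tụy's. Reducing a finite system one point at a time goes back at least to Kneser [5], and is also the plan of [7]. Nested compact level sets belong to the method of Joó [2], Stachó [12] and Komornik [8]. Repeated passage to a midpoint is familiar from minimax theorems with averaging hypotheses; see Terkelsen [13] and Simons [10]. More general topological theorems were obtained by Kindler and Trost [4] and by König [9]. Frenk and Kassay [1] and Kindler [3] gave further elementary proofs of the convex case; our step-by-step comparison does not extend to these. What we contribute is the arrangement of Section 1, in which one bisection preserves the inequality $v<t$ needed for Theorem 2 and produces the nested sets needed for Theorem 1.

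**3.** Tụy also showed that compactness of $D$ can be exchanged for a condition on the minimizers in $C$. The deduction from Theorem 2 given here is his, in condensed form. For $E\subset D$ write $f_E(x)=\sup_{y\in E}F(x,y)$.

THEOREM 3 (Tụy). *For finite $\alpha$, we have $\alpha=\beta$ provided that*

(1) *$C$ is a locally compact Hausdorff space, and $C^*=\{x\in C\colon f_D(x)=\alpha\}$ is compact and non-empty;*

(2) *for some $\varepsilon>0$, each finite subset of $D$ lies in a compact set $E\subset D$ such that the restriction of $F$ to $C\times E$ is $t$-connected whenever $|t-\alpha|<\varepsilon$;*

(3) *$F$ is lower semi-continuous in $x$ and upper semi-continuous in $y$.*

Proof. Take an open set $G\supset C^*$ with compact closure, and let $B$ be its boundary. The lower semi-continuous function $f_D$ exceeds $\alpha$ on the compact set $B$, so $f_D>t$ on $B$ for some $t\in(\alpha,\alpha+\varepsilon)$. Fix $\gamma\in(\alpha-\varepsilon,\alpha)$.

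The open sets $\{x\colon F(x,y)>\gamma\}$, $y\in D$, cover $\overline G$, and the open sets $\{x\colon F(x,y)>t\}$ cover $B$. Finitely many points $y$ suffice for both covers. Hence some $E$ as in (2) satisfies $f_E>\gamma$ on $\overline G$ and $f_E>t$ on $B$.

Let $x\notin\overline G$. Join $x$ to a point $x^*\in C^*$ by a path satisfying (1.1) on $C\times E$. The path meets $B$ at some point $x'$. The set $E\cap D_t(x')$ is non-empty and $D_t(x^*)$ is empty, so (1.1) gives $f_E(x)\ge t>\gamma$.

Thus $\gamma\le\inf_Cf_E\le\alpha$. By (2), Theorem 2 applies on $C\times E$, and

$$\beta\ge\sup_{y\in E}\inf_{x\in C}F(x,y)=\inf_Cf_E\ge\gamma.$$

It remains to let $\gamma\uparrow\alpha$. ∎

**Addendum.** At the end of [14], Tụy proposes a weaker substitute for $t$-connectedness. For closed level sets it reads as follows.

(W$_t$) Let $a,b,z_1,\dots,z_k\in C$, $k\ge0$, and put $D'(x)=D_t(x)\cap D_t(z_1)\cap\dots\cap D_t(z_k)$. If $D'(a)\cap D'(b)=\emptyset$, then there is a continuous path $u$ from $a$ to $b$ such that, for $\mu\le\lambda\le\mu'$, the set $D'(u(\lambda))$ lies in $D'(u(\mu))$ or in $D'(u(\mu'))$.

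Section 1 uses $t$-connectedness only to obtain a path satisfying (1.2), and (W$_t$) supplies one directly. Moreover, the argument for Theorem 1 needs only $t\le\alpha$. The same proof therefore establishes both theorems when condition (2) is replaced by (W$_t$) for a sequence of levels tending to $\alpha$, with $t\le\alpha$ in Theorem 1 and $t<\alpha$ in Theorem 2.

The strict inequality in the second case is not spelled out in the addendum to [14], but it is necessary. Take $C=[-1,1]$, the discrete space $D=\{0,1\}$, and

$$F(x,0)=\min(0,-x),\qquad F(x,1)=\begin{cases}-1,&x\le0,\\ 0,&x>0.\end{cases}$$

Then $D_0(x)$ is $\{0\}$ for $x\le0$ and $\{1\}$ for $x>0$. Hence (W$_0$) holds with segments as paths, and so do conditions (1) and (3) of Theorem 2. Yet $\alpha=0$ and $\beta=-1$.
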